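# Tight Regret Limits for Combining Online and Hybrid Posteriors in Bandits with Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline data can shorten exploration in a bandit problem even when they come from a shifted environment. A common design keeps two estimates per arm, one purely online and one that pools online and offline samples, and arbitrates between them. MIN-UCB takes a minimum, and Anchor-TS (Li et al., 2026) takes a median. We determine how far this design can be improved. We prove an instance-dependent lower bound that covers minima, medians, and mixtures with arbitrary data-dependent weights. The bound is attained by giving the two posterior samples of Anchor-TS the same noise, and it can exceed the unrestricted optimum by an arbitrarily large factor. We also find the exact asymptotic regret of Anchor-TS. For bounded rewards, its leading constant does not depend on the offline data of the optimal arm. For unit-variance Gaussian rewards, its regret is $T^{1/2+o(1)}$ with any fixed amount of offline data. It becomes logarithmic once the optimal arm's sample size passes an explicit threshold $a_*\log T$. Finally, no amount of offline data brings its worst-case regret below order $\sqrt T$.

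## 1 Introduction

In offline-to-online bandits, the learner starts with logged samples whose means differ from the online means by at most a known amount. Pooling these samples with online observations lowers variance but adds bias. Many algorithms therefore keep both an online estimate and a pooled, or hybrid, estimate of each arm. Cheung and Lyu (2024) use the smaller of the two upper confidence bounds.

Li, Fu, Chen and Kong (2026) bring this design to Thompson sampling (TS). Their Anchor-TS scores an arm by the median of an online posterior sample, a hybrid posterior sample, and the online sample mean. For rewards in $[0,1]$, their bound on the number of pulls of a suboptimal arm $i$ has order

$$
\Big(\frac{C_1\log T}{\Delta_i^2}-N_i\Big(1-\frac{3\omega_i}{\Delta_i}\Big)_+\Big)_++\Big(\frac{C_2\log T}{\Delta_i^2}-N_1\Big)_++\frac{C_3}{\Delta_i^2}. \tag{1}
$$

Here $\Delta_i$ is the gap, $N_i$ the offline sample size, $\omega_i$ an effective bias, and arm 1 is optimal. They read the second term as a benefit of optimal-arm data that UCB methods lack. They also report that the median halves the leading regret of TS without offline data, and that their analysis extends to sub-Gaussian rewards. This suggests that a better rule for combining the two posteriors could gain more.

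We find the limit of such rules. Let $\sigma^2$ be the reward variance. Up to $o(\log T)$, every consistent rule must pull arm $i$ until its online count $n$ satisfies

$$
\max\Big\{n\Delta_i^2,\ \frac{\big(n\Delta_i+N_i(\Delta_i-\omega_i)\big)_+^2}{n+N_i}\Big\}\ \ge\ 2\sigma^2\log T .
$$

A one-line change to Anchor-TS attains this bound. On some instances it leaves no first-order gain from the offline data, although an unrestricted policy can remove all but an arbitrarily small fraction of the regret.

We then account for each term of (1). We replace the first by an exact limit. The event behind the second contributes a bounded amount for every $N_1$, including zero. The third cannot be removed by any amount of offline data.

With Gaussian rewards, optimal-arm data play a different role. Anchor-TS counts its online evidence twice, which can make its regret polynomial. We compute the exponent as a function of $N_1/\log T$ and locate the transition to logarithmic regret.

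## 2 Related Work

**Thompson sampling.** Correctly specified TS attains the bound of Lai and Robbins (1985) in one-parameter exponential families (Korda et al., 2013). We use the comparison inequality of Agrawal and Goyal (2013), restated in Lemma 1(a). Jin et al. (2023) reduce exploration by sometimes replacing the posterior sample with the sample mean. Vaswani et al. (2020) share one random variable across arms. Our variant shares it across the two posteriors of a single arm.

**Offline-to-online learning.** Shivaswamy and Joachims (2012) treat unbiased data. Cheung and Lyu (2024) introduce MIN-UCB for biased data, and Yang et al. (2025) adapt it to best-arm identification. The exact constant for unrestricted policies is due to Prevost et al. (2025) for Gaussian rewards and Prevost et al. (2026) for bounded rewards. The former already observe that it does not involve $N_1$. Our lower bound applies to a restricted class and can exceed theirs by any factor.

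**Under-exploration and misspecification.** Honda and Takemura (2014) show that some priors give TS polynomial regret. Fan and Glynn (2021) show the same when the assumed variance is too small, through rare early underperformance of the optimal arm. Our lower bounds use this mechanism. Without offline data, Anchor-TS resembles TS with half the variance, so the exponent $1/2$ is what their result suggests. The dependence on offline data and the threshold $a_*$ have no counterpart there. Our convergence in probability parallels the purely online laws of large numbers of Fan and Glynn (2022).

## 3 Preliminaries

There are $K\ge2$ arms with online means $\mu_i\in[0,1]$. Unless stated otherwise, arm 1 is uniquely optimal, and $\Delta_i=\mu_1-\mu_i$. Arm $i$ comes with $N_i$ i.i.d. offline samples of mean $\mu_i^{\rm off}$, where $|\mu_i^{\rm off}-\mu_i|\le V_i$ for a known finite $V_i$. Set $\omega_i=V_i+\mu_i^{\rm off}-\mu_i\ge0$.

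All samples are independent and $\sigma^2$-sub-Gaussian. Rewards in $[0,1]$ have $\sigma^2=1/4$. In the *Gaussian family*, all distributions are normal with variance $\sigma^2$. In the *Bernoulli family*, all are Bernoulli and we take $\sigma^2=1/4$.

Let $A(t)$ be the arm played in round $t$, and let $\mathcal F_{t-1}$ be the preceding history. Let $T_i(t)$ count the pulls of arm $i$ before round $t$, and put $\tau_i=T_i(T+1)$. The regret is $\mathrm{Reg}(T)=\sum_i\Delta_i\mathbb E\tau_i$.

We write $L=\log T$, fix the distributions, and let $T\to\infty$ with

$$N_i/L\to a_i\in[0,\infty).$$

At this scale, offline and online evidence are comparable. A dataset of fixed size has $a_i=0$. For given $N_i$ and $V_i$, a policy is *consistent* on a family if $\mathrm{Reg}(T)\le T^{o(1)}$ on each instance of the family that obeys the bias bounds, whichever arm is optimal.

**Useful notations.** Let $S_{i,n}$ be the sum of the first $n$ online rewards of arm $i$, and $S_i'$ the sum of its offline samples. We use the posterior centers from the proofs of Li et al., with $0/0=0$:

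$$
m^{\rm on}_{i,n}=\frac{S_{i,n}}{n+1},\qquad m^{\rm hyb}_{i,n}=\frac{S_{i,n}+S_i'}{n+N_i+1}+\frac{N_iV_i}{n+N_i}.
$$

The standardized distances from these centers to a level $y$ are

$$
U_{i,n}(y)=\sqrt{n+1}\,(y-m^{\rm on}_{i,n}),\qquad H_{i,n}(y)=\sqrt{n+N_i+1}\,(y-m^{\rm hyb}_{i,n}).
$$

At $n=xL$ and $y=\mu_i+g$, their typical values divided by $\sqrt L$ are

$$
u_i(x,g)=g\sqrt x,\qquad h_i(x,g)=g\sqrt{x+a_i}-\frac{a_i\omega_i}{\sqrt{x+a_i}}.
$$

Both are continuous, and both are strictly increasing in $x$ when $g>0$. We omit $g$ when $g=\Delta_i$. The standard normal upper tail is $Q$. Positive constants $c,C$ may depend on the instance and other fixed parameters, but not on $T$.

## 4 Algorithms

We give Anchor-TS a variance parameter $v>0$. The algorithm of Li et al. has $v=1$.

> **Algorithm 1: Anchor-TS and Coupled Anchor-TS.** In each round $t$:
>
> 1. For each arm $i$, draw a fresh standard normal $Z$. Anchor-TS draws a second, independent standard normal $Z'$. Coupled Anchor-TS sets $Z'=Z$.
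> 2. With $n=T_i(t)$, set
> $$\theta_i(t)=\operatorname{median}\Big\{m^{\rm on}_{i,n},\ m^{\rm on}_{i,n}+Z\sqrt{\tfrac v{n+1}},\ m^{\rm hyb}_{i,n}+Z'\sqrt{\tfrac v{n+N_i+1}}\Big\}.$$
> 3. Play an arm with the largest index.

Our lower bound concerns a much wider class.

**Definition 1.** A *two-posterior policy* draws indices $\theta_i(t)$ independently across arms given $\mathcal F_{t-1}$ and plays a maximizer. There must be deterministic nonincreasing functions $G_{i,t}:\mathbb R\to[0,1]$ such that, for all $y$ and with $n=T_i(t)$,

$$
G_{i,t}\big(\max\{U_{i,n}(y),H_{i,n}(y)\}\big)\le\Pr(\theta_i(t)>y\mid\mathcal F_{t-1})\le G_{i,t}\big(\min\{U_{i,n}(y),H_{i,n}(y)\}\big). \tag{2}
$$

These functions may depend on $T$ and on all $N_j,V_j$. For some constant $B$, they must satisfy

$$
G_{i,t}(1)\ge 1/B,\qquad G_{i,t}(-z)\ge1-Bz^{-3}\ \ (z>0),\qquad G_{i,t}(B\sqrt L)\le B/T. \tag{3}
$$

**Intuition behind the definition.** The function $G_{i,t}$ describes how the policy explores when its two estimates agree. Condition (2) lets it resolve disagreement in any way that stays between them. Condition (3) is a mild regularity requirement. The class includes:

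- Both versions of Algorithm 1, for every $v$.
- Any order statistic of a fixed number of independent samples from the two posteriors.
- Sampling from a mixture of the two posteriors with arbitrary history-dependent weights, such as weights chosen by a test for bias.
- MIN-UCB written with the centers and widths above. Here $G_{i,t}(z)=\mathbf 1\{z<r_t\}$ for a radius $1<r_t\le B\sqrt L$.

**Intuition behind the coupling.** Above the anchor, the median exceeds $y$ only if both samples do. For Anchor-TS, this has probability $Q(U/\sqrt v)Q(H/\sqrt v)$, and both factors contain the same online observations. With shared noise, the probability is $Q(\max\{U,H\}/\sqrt v)$, so these observations count once.

## 5 Theoretical Results and Discussions

For $i\ne1$, define

$$
\begin{aligned}
x_i^{\max}(v)&=\min\{x\ge0:\ \max\{u_i(x),h_i(x)\}^2\ge2v\},\\
x_i^{\rm sum}(v)&=\min\{x\ge0:\ u_i(x)^2+(h_i(x))_+^2\ge2v\}.
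\end{aligned}
$$

**Theorem 1 (Lower bound).** Suppose a two-posterior policy is consistent on the Gaussian family, or on the Bernoulli family with $\sigma^2=1/4$. On every sub-Gaussian instance, $\Pr(\tau_i\le xL)\to0$ for all $i\ne1$ and $x<x_i^{\max}(\sigma^2)$. Hence

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge\sum_{i\ne1}\Delta_i\,x_i^{\max}(\sigma^2).$$

**Theorem 2 (Exact constants).** Consider any $\sigma^2$-sub-Gaussian instance, and let $N_1$ be an arbitrary function of $T$. For $i\neq1$:

(a) Under Coupled Anchor-TS, $\tau_i/L\to x_i^{\max}(v)$ in probability. The expectation has the same limit if $v\ge\sigma^2$.

(b) Under Anchor-TS, $\tau_i/L\to x_i^{\rm sum}(v)$ in probability. The expectation has the same limit if $v\ge2\sigma^2$.

Part (a) with $v=\sigma^2$ attains Theorem 1 on every instance. Part (b) includes the setting of (1), where $v=1$ and $\sigma^2=1/4$.

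To describe smaller $v$, let $\Delta=\min_{i\ne1}\Delta_i$ and define

$$
\ell_\gamma(\alpha,\rho)=\gamma\,\frac{\sin\alpha+\rho\cos\alpha}{\sqrt{1-\rho^2}}+\omega_1\sqrt{1-\rho^2}\,\sin\alpha,
\qquad
r(\gamma,a)=\inf_{\substack{0\le\alpha\le\pi/2\\0\le\rho<1}}\frac{\sqrt{2v}+\sqrt a\,\ell_\gamma(\alpha,\rho)}{\sqrt{1+\rho\sin2\alpha}} .
$$

**Theorem 3 (Exponent and phase transition).** Run Anchor-TS on any instance of the Gaussian family.

(a) For every $v>0$,

$$\lim_{T\to\infty}\frac{\log(1+\mathrm{Reg}(T))}{\log T}=\Big(1-\frac{r(\Delta,a_1)^2}{2\sigma^2}\Big)_+.$$

When $a_1=0$, the limit is $(1-v/(2\sigma^2))_+$.

(b) Let $v=\sigma^2$ and

$$a_*=2\sigma^2\sup_{\substack{0<\alpha<\pi/2\\0<\rho<1}}\Big(\frac{\sqrt{1+\rho\sin2\alpha}-1}{\ell_\Delta(\alpha,\rho)}\Big)^2 .$$

If $a_1<a_*$, the exponent in (a) is positive. If $a_1>a_*$, then $\mathrm{Reg}(T)/L\to\sum_{i\ne1}\Delta_ix_i^{\rm sum}(\sigma^2)$. The threshold satisfies $0<a_*<0.1\,\sigma^2/\Delta^2$, and $a_*>0.07\,\sigma^2/\Delta^2$ when $\omega_1=0$.

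**Theorem 4 (Worst case).** Take two Bernoulli arms with means $1/2+\Delta$ and $1/2$, where $0<\Delta\le1/6$, and unbiased offline data. For all $N_1,N_2,V_1,V_2$ and $T\ge1/(32\Delta^2)$, Anchor-TS with $v=1$ has $\mathrm{Reg}(T)\ge c/\Delta$, with $c$ universal. In particular, its worst-case regret is $\Omega(\sqrt T)$ for every amount of offline data.

Li et al. ask for gap-independent bounds that show a benefit from offline data. For two arms, Theorem 4 rules out any improvement in order for Anchor-TS over the purely online minimax rate $\sqrt T$.

**Comparison with Prevost et al. (2025, 2026).** Put $d_i=\Delta_i-\omega_i$ and

$$x_i^{\rm opt}=\big(2\sigma^2-a_i(d_i)_+^2\big)_+/\Delta_i^2 .$$

On Gaussian instances where the bias bounds hold strictly, KL-UCB-Transfer satisfies $\mathbb E\tau_i\le x_i^{\rm opt}L+o(L)$, and no consistent policy does better (Prevost et al., 2025). For rewards in $[0,1]$, the same upper bound with $\sigma^2=1/4$ follows from Prevost et al. (2026) and Pinsker's inequality.

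**Corollary 1.** If $0<\omega_i<\Delta_i$, $a_i>0$ and $x_i^{\rm opt}>0$, then $x_i^{\max}(\sigma^2)>x_i^{\rm opt}$. For every $\varepsilon\in(0,1)$, each family contains a two-armed instance with

$$x_2^{\max}(\sigma^2)=2\sigma^2/\Delta^2,\qquad x_2^{\rm opt}=\varepsilon\cdot2\sigma^2/\Delta^2 .$$

*Proof.* We have $h_i(x)=(x\Delta_i+a_id_i)/\sqrt{x+a_i}$. For $x>0$, both $u_i(x)^2$ and $h_i(x)^2$ are strictly below $x\Delta_i^2+a_id_i^2$, the latter by Cauchy–Schwarz. Taking $x=x_i^{\rm opt}$ gives the first claim.

For the second, use unbiased data with $V_1=V_2=(1-\varepsilon/2)\Delta$. Then $d_2=\varepsilon\Delta/2$. Choose $a_2=2\sigma^2(1-\varepsilon)/d_2^2$, which gives the stated $x_2^{\rm opt}$. At $x=2\sigma^2/\Delta^2$, substitution gives $u_2(x)^2=h_2(x)^2=2\sigma^2$. ∎

**Intuition behind the gap.** Giving each offline sample weight $\lambda$ produces the standardized evidence $(x\Delta_i+\lambda a_id_i)/\sqrt{x+\lambda^2a_i}$. For $d_i>0$, this is largest at $\lambda=d_i/\Delta_i$. The online and hybrid posteriors correspond to $\lambda=0$ and $\lambda=1$. Theorem 1 says that voting between these endpoints, or mixing them, cannot replace the intermediate weight.

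**The effect of retuning Anchor-TS.** On the Gaussian family, no choice of $v$ makes Anchor-TS always as good as correctly specified TS.

- If $v<2\sigma^2$ and $a_1=0$, its regret is polynomial by Theorem 3.
- If $v\ge2\sigma^2$, take $\omega_i>\Delta_i$ and $a_i\ge2v/(\Delta_i(\omega_i-\Delta_i))$. Then $h_i(2v/\Delta_i^2)\le0$, so $x_i^{\rm sum}(v)=2v/\Delta_i^2$. This is at least twice the constant of TS that ignores the offline data.

At $v=2\sigma^2$ and $\omega_i=0$, Anchor-TS has constant $(2\sigma^2/\Delta_i^2-a_i/2)_+$. The coupled rule at $v=\sigma^2$ has $(2\sigma^2/\Delta_i^2-a_i)_+$. Coupling therefore doubles the value of each offline sample.

**Reduction to the pure online setting.** Without offline data, $x_i^{\rm sum}(1)=1/\Delta_i^2$. This is half the constant of unit-variance Gaussian TS, confirming the factor reported by Li et al. for bounded rewards. Theorems 1 and 2 show that the factor can be lowered to $1/4$ within the class, and no further.

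For unit-variance Gaussian rewards, the same saving breaks consistency. The base instance of Li et al. has ten arms and gaps $0.3$. With any fixed offline sample sizes, $\sum_i\Delta_i\tau_i/\log T\to30$ in probability, while $\mathrm{Reg}(T)=T^{1/2+o(1)}$. The polynomial term comes from rare runs and long horizons, so it is compatible with their simulations.

It does show that their sub-Gaussian extension fails unless the posterior is rescaled. The proof of their Lemma 8 infers that if two sequences of samples never exceed a level simultaneously, one of them never exceeds it. Only the converse holds.

## 6 Proof Sketch

Fix a level $y$, and call a round *low* if every index is at most $y$. Each pull either occurs in a low round or has an index above $y$. All four proofs count these two kinds of pulls.

For Theorem 1, consider an alternative instance in which arm $i$ is barely optimal. After $\kappa L$ pulls with $\kappa\gg a_i$, its two posteriors nearly coincide. A single run of poor rewards, with probability about $T^{-z^2/(2\sigma^2)}$, then pushes both $U$ and $H$ above $z\sqrt L$. A consistent policy must escape this state whenever $z^2<2\sigma^2$, which forces $\sum_tG_{i,t}(z\sqrt L)\gg L$. On the original instance, the same condition forces exploration until one of $U,H$ reaches $\sqrt{2\sigma^2L}$.

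For Theorem 2, exploration stops when an arm's chance of exceeding $\mu_1$ falls to about $1/T$. Passing from probability to expectation requires a bound on the expected number of low rounds.

For Theorem 3, the online and offline errors of arm 1 form a two-dimensional Gaussian vector. The quantity $r\sqrt L$ is the length of the shortest error vector that starves the arm until time $T$, optimized over its online count. Theorem 4 uses the fact that the anchor needs order $\Delta^{-2}$ online samples to become accurate.

## 7 Conclusion

Policies that arbitrate between an online and a hybrid posterior have an exact regret limit. Sharing the noise in Anchor-TS attains it, and going below it requires leaving this class, for example by reweighting the offline evidence. For Anchor-TS itself, optimal-arm data can change the regret exponent but do not change the logarithmic constant. At the critical value $a_1=a_*$, we prove only $\mathrm{Reg}(T)\le T^{o(1)}$, and the finer order remains open.

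## Appendix A: Proofs of the Theorems

We set up notation, prove the theorems, and then state the five lemmas they use. The lemmas are proved in Appendix B.

Generate every arm's reward sequence in advance, and let $\mathcal X$ contain these sequences and the offline data. The policy's randomness is independent of $\mathcal X$. Define

$$
D(y)=\#\{t\le T:\max_j\theta_j(t)\le y\},\qquad M_i(y)=\#\{t\le T:A(t)=i,\ \theta_i(t)>y\}.
$$

For every $y$,

$$\tau_i\le M_i(y)+D(y). \tag{4}$$

Fix an arm and drop its subscript. Put $W_n=S_n-n\mu$, $W'=S'-N\mu^{\rm off}$, $m=n+N$ and $g=y-\mu$. Then

$$
U_n=\frac{ng-W_n+y}{\sqrt{n+1}},\qquad H_n=\frac{mg-N\omega-W_n-W'+y-NV/m}{\sqrt{m+1}}. \tag{5}
$$

Consequently, with deterministic errors bounded uniformly in $n$ and $N$,

$$
U_n=g\sqrt n-\frac{W_n}{\sqrt{n+1}}+O(1),\qquad H_n=g\sqrt m-\frac{N\omega}{\sqrt m}-\frac{W_n+W'}{\sqrt{m+1}}+O(1). \tag{6}
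$$

Under Algorithm 1, the index exceeds $y$ with conditional probability $\Psi(U_n,H_n)$. Here $\Psi(u,h)$ is the probability that at least two of $0>u$, $\sqrt vZ>u$ and $\sqrt vZ'>h$ hold. It is nonincreasing in each argument, so (2) holds with $G(z)=\Psi(z,z)$. Define

$$
\Phi(u,h)=\frac{u_+^2+h_+^2}{2v}\ \ \text{(Anchor-TS)},\qquad \Phi(u,h)=\frac{\max\{u_+,h_+\}^2}{2v}\ \ \text{(coupled)}.
$$

For $u\ge0$, the formulas for $\Psi$ are in Section 4. For $u<0$, we have $\Psi\ge Q(u/\sqrt v)\ge1/2$. Fact 1 therefore gives

$$
\Psi\ge\frac{c\,e^{-\Phi}}{(1+u_+)(1+h_+)},\qquad \Psi\le e^{-\Phi}\ \text{ if }u\ge0,\qquad \frac1\Psi-1\le2e^{-u^2/(2v)}\ \text{ if }u<0. \tag{7}
$$

These bounds also verify (3).

### Proof of Theorem 1

**Step 1: consistency forces exploration.** Fix $i$ and $0<z<\sqrt{2\sigma^2}$. We claim that

$$\frac1L\sum_{t\le T}G_{i,t}(z\sqrt L)\to\infty. \tag{8}$$

Otherwise, the sum is at most $bL$ along a subsequence, for some constant $b$. Fix $z'\in(z,\sqrt{2\sigma^2})$ and a large constant $\kappa$. Consider the unbiased instance of the family in which arm $i$ has mean $1/2$ and every other arm has mean $1/2-1/\kappa$. The functions $G_{i,t}$ do not change with the instance.

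Set $y=1/2-2/\kappa$, $k=\lceil\kappa L\rceil$ and $w=\lceil(2b+1)L\rceil$. For arm $i$, define

$$
E=\Big\{W_k\le-z'\sqrt\kappa\,L,\quad \max_{k\le n<k+w}|W_n-W_k|\le L,\quad |W'|\le L\Big\}.
$$

The three conditions are independent. The last two have probability tending to one by Kolmogorov's inequality, since the variances are $O(L)$. Fact 3 gives

$$\Pr(E)\ge T^{-\kappa\, d(z'/\sqrt\kappa)-o(1)},\qquad \lim_{\kappa\to\infty}\kappa\, d(z'/\sqrt\kappa)=\frac{z'^2}{2\sigma^2}<1.$$

Put $\kappa'=\kappa+2b+1+a_i$. On $E$, equation (6) shows that for $k\le n<k+w$,

$$
\frac{\min\{U_n(y),H_n(y)\}}{\sqrt L}\ge\frac{z'\sqrt\kappa-2}{\sqrt{\kappa'}}-\frac{2\sqrt{\kappa'}}\kappa-\frac{a_iV_i}{\sqrt\kappa}-o(1).
$$

The constant on the right tends to $z'$ as $\kappa\to\infty$. Choose $\kappa$ so that it exceeds $z$ and $\kappa\, d(z'/\sqrt\kappa)<1$.

By the upper inequality in (2), Lemma 4 applies with $q_t=G_{i,t}(z\sqrt L)$. It gives $\mathrm{Reg}(T)\ge T^c$ for large $T$ in the subsequence. This contradicts consistency and proves (8).

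**Step 2: the original instance.** Let $0<x<x_i^{\max}(\sigma^2)$. By continuity, there are $g>\Delta_i$ and $\delta>0$ with

$$z:=\max\{u_i(x,g),h_i(x,g)\}+\delta<\sqrt{2\sigma^2}.$$

By (8) and the lower inequality in (2), Lemma 3 applies with $q_t=G_{i,t}(z\sqrt L)$. Hence $\Pr(\tau_i\le xL)\to0$. ∎

### Proof of Theorem 2

Let $x_i$ be the claimed limit. It is the first point at which the continuous, strictly increasing function $x\mapsto\Phi(u_i(x),h_i(x))$ is at least one.

**Convergence in probability.** For $0<x<x_i$, choose $g>\Delta_i$ and $\delta>0$ such that $\Phi(u_i(x,g)+\delta,h_i(x,g)+\delta)<1$. By (7), Lemma 3 applies with $q_t=T^{-1+c}$. Thus $\Pr(\tau_i\le xL)\to0$.

For $x>x_i$, choose $0<g<\Delta_i$ with $\Phi(u_i(x,g),h_i(x,g))>1$, and put $y_1=\mu_i+g<\mu_1$. Lemma 2(b) gives $\mathbb E(M_i(y_1)-xL)_+=O(1)$. Lemma 1(c) shows that $D(y_1)$ is bounded in probability. With (4), this proves convergence in probability.

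**Convergence of expectations.** We show that it suffices to have

$$\mathbb ED(y_0)=O(1)\quad\text{for some }y_0\in\big(\max_{j\ne1}\mu_j,\ \mu_1\big). \tag{9}$$

By Lemma 2(b), $\mathbb E(M_i(y_0)-x_0L)_+=O(1)$ for a large constant $x_0$. Use (4) at $y_1$ when $D(y_1)\le x_0L$, and at $y_0$ otherwise. This gives

$$
\tau_i\le M_i(y_1)+\min\{D(y_1),x_0L\}+(M_i(y_0)-x_0L)_++D(y_0).
$$

The second term has expectation $o(L)$ because $D(y_1)$ is bounded in probability. Hence $\limsup\mathbb E\tau_i/L\le x$ for every $x>x_i$. Convergence in probability supplies the matching lower limit.

Under either stated condition on $v$, we have $\Phi(u,h)\le\max\{u_+,h_+\}^2/(2\sigma^2)$. With $\varphi$ as in Lemma 5, (7) gives

$$1/\Psi(u,h)-1\le C\big(\varphi(u)+\varphi(h)+e^{-u^2/(2v)}\big).$$

Lemmas 1(a) and 5 now give $\mathbb ED(y)\le C$ for every fixed $y<\mu_1$, uniformly in $N_1$. This proves (9). ∎

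### Proof of Theorem 3

Unsubscripted quantities refer to arm 1, and $y=\mu_1-\gamma$ with $\gamma>0$.

The definition gives $r(\gamma,0)=\sqrt v\le r(\gamma,a)\le\sqrt{2v}$. The function $r$ is also continuous. For $a>0$, changing $\gamma\sqrt a$ and $\omega\sqrt a$ by factors in $[1/\lambda,\lambda]$ changes $r$ by a factor in that interval. At $a=0$, continuity follows from $r\ge\sqrt v$ and upper semicontinuity of an infimum of continuous functions.

**Step 1: a deterministic inequality.** For a count $n$ with $m=n+N\ge1$, set

$$
\rho=\sqrt{n/m},\qquad f=\big(\rho,\sqrt{1-\rho^2}\big),\qquad \xi=\big(-W_n/\sqrt n,\ -W'/\sqrt N\big).
$$

If a sample is empty, replace its coordinate by an independent $\mathcal N(0,\sigma^2)$ variable. Then $|\xi|^2/(2\sigma^2)$ is standard exponential. Define

$$
\bar U=\xi_1-\gamma\sqrt n,\qquad \bar H=\langle\xi,f\rangle-\gamma\sqrt m-N\omega/\sqrt m,\qquad \Gamma=\min\{L,\Phi(\bar U,\bar H)\}.
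$$

By (5), $(U_n)_+\le\bar U_++C$ and $(H_n)_+\le\bar H_++C$. When $\Gamma<L$, these imply $\Phi(U_n,H_n)\le\Gamma+O(\sqrt L)$. So (7) gives, uniformly in $n$,

$$\min\{T,1/\Psi(U_n,H_n)\}\le T^{o(1)}e^\Gamma. \tag{10}$$

We claim that for every value of $\xi$,

$$|\xi|^2\ge r(\gamma,N/L)^2\,\Gamma. \tag{11}$$

If $N=0$, then $\bar H=\bar U$ and $\Gamma\le|\xi|^2/v$, as required. If $N\ge1$, put

$$\mathbf e=\big(\cos\alpha+\rho\sin\alpha,\ \sqrt{1-\rho^2}\sin\alpha\big),\qquad |\mathbf e|^2=1+\rho\sin2\alpha.$$

Direct substitution gives

$$\bar U\cos\alpha+\bar H\sin\alpha=\langle\xi,\mathbf e\rangle-\sqrt N\,\ell_\gamma(\alpha,\rho). \tag{12}$$

Let $s=(\bar U_+^2+\bar H_+^2)^{1/2}$. The claim is trivial if $s=0$. Otherwise, choose $\alpha\in[0,\pi/2]$ so that the left side of (12) equals $s$. With $\lambda=\min\{1,s/\sqrt{2vL}\}$,

$$
|\xi||\mathbf e|\ge s+\sqrt N\ell_\gamma\ge\lambda\big(\sqrt{2vL}+\sqrt N\ell_\gamma\big)\ge\lambda\sqrt L\,|\mathbf e|\,r(\gamma,N/L).
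$$

Since $\lambda^2L=\Gamma$, this proves (11).

**Step 2: the upper bound in (a).** Take $\gamma<\Delta$. Lemma 1(a) and $D(y)\le T$ give

$$\mathbb ED(y)\le\sum_{n<T}\mathbb E\min\{T,\ 1/\Psi(U_n,H_n)-1\}. \tag{13}$$

Each term is at most $T\Pr(U_n\ge0)+2\mathbb Ee^{-U_n^2/(2v)}$. By Lemma 5, the terms with $n\ge C'L$ sum to $O(1)$ for a large constant $C'$. A term with $m=0$ is also $O(1)$.

Put $I_T=r(\gamma,N/L)^2/(2\sigma^2)$. By (11), $\Pr(\Gamma\ge s)\le e^{-I_Ts}$. Hence

$$\mathbb Ee^\Gamma\le1+\int_0^Le^{(1-I_T)s}\,ds\le(1+L)\,T^{(1-I_T)_+}.$$

Apply (10) to the remaining $O(L)$ terms of (13). With (4) and Lemma 2(a), we obtain $\mathrm{Reg}(T)\le T^{(1-I_T)_++o(1)}$. Let $T\to\infty$ and then $\gamma\uparrow\Delta$.

**Step 3: the lower bound in (a).** First suppose $a>0$. Choose $\gamma>\Delta$, $\rho\in(0,1)$, $\alpha\in[0,\pi/2]$ and $\zeta$ such that

$$\zeta|\mathbf e|>\sqrt{2v}+\sqrt a\,\ell_\gamma(\alpha,\rho),$$

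with $\zeta$ arbitrarily close to $r(\Delta,a)$. If $r(\Delta,a)<\sqrt{2v}$, we can require $\zeta<\sqrt{2v}$. Otherwise, we can require $\alpha=0$ by taking $\rho$ small.

Set $\kappa=a\rho^2/(1-\rho^2)$ and $k=\lceil\kappa L\rceil$. Let $w=\lceil2(C_0+1)\rceil$, with $C_0$ from Lemma 4. Let $E$ be the event that $\xi\ge\zeta\sqrt L\,\mathbf e/|\mathbf e|$ coordinatewise at count $k$, and that the next $w$ rewards are at most $\mu_1$. Then $\Pr(E)=T^{-\zeta^2/(2\sigma^2)+o(1)}$.

On $E$, equation (6) gives $U_n\ge(u_0-o(1))\sqrt L$ and $H_n\ge(h_0-o(1))\sqrt L$ for $k\le n<k+w$, where

$$
u_0=\frac{\zeta\,\mathbf e_1}{|\mathbf e|}-\gamma\sqrt\kappa,\qquad h_0=\frac{\zeta\langle\mathbf e,f\rangle}{|\mathbf e|}-\gamma\sqrt{\kappa+a}-\frac{a\omega}{\sqrt{\kappa+a}}.
$$

As in (12), $u_0\cos\alpha+h_0\sin\alpha>\sqrt{2v}$, so $\Phi(u_0,h_0)>1$. Also $u_0>0$. This is immediate if $\alpha=0$, and otherwise follows from $h_0\le\zeta<\sqrt{2v}$.

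By (7), $\Psi(U_n,H_n)\le1/T$ at all these counts. Since $y$ lies below the second-best mean, Lemma 4 gives

$$\mathrm{Reg}(T)\ge T^{1-\zeta^2/(2\sigma^2)+o(1)}.$$

If $a=0$, fix $\gamma>\Delta$, take $\kappa$ small and $\zeta>\sqrt v+\gamma\sqrt\kappa$, and require $\xi_1\ge\zeta\sqrt L$ and $\xi_2\ge0$. The same argument applies with $u_0=h_0=\zeta-\gamma\sqrt\kappa$. In both cases, letting $\zeta\downarrow r(\Delta,a)$ proves (a).

**Step 4: the threshold.** Let $v=\sigma^2$. Rearranging the definition of $r$ shows that $r(\Delta,a)<\sqrt{2v}$ exactly when $a<a_*$. This proves the polynomial case.

Suppose $a>a_*$. Choose $0<\gamma'<\gamma<\Delta$ with $(\gamma'/\Delta)^2a>a_*$. Since $\ell_{\gamma'}\ge(\gamma'/\Delta)\ell_\Delta$, we have $r(\gamma',N/L)^2=2\sigma^2$ for large $T$. We bound the terms of (13) with $n<C'L$ according to the sign of $\bar H$.

On $\{\bar H<0\}$, we have $H_n\le C$. Thus

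$$1/\Psi(U_n,H_n)-1\le C\big(\varphi(U_n)+e^{-U_n^2/(2v)}\big).$$

These contributions sum to $O(1)$ by Lemma 5.

On $\{\bar H\ge0\}$, put $\xi'=\xi-(\gamma-\gamma')\sqrt m\,f$. The pairs $(\xi',\gamma')$ and $(\xi,\gamma)$ give the same $\bar U$ and $\bar H$. So (11) gives $|\xi'|^2\ge2\sigma^2\Gamma$. Moreover $\langle\xi',f\rangle\ge\bar H\ge0$, and therefore

$$|\xi|^2\ge|\xi'|^2+(\gamma-\gamma')^2m\ge2\sigma^2(\Gamma+cL).$$

It follows that $\Pr(\bar H\ge0,\Gamma\ge s)\le T^{-c}e^{-s}$ for $s\ge0$. Integrating gives $\mathbb E[e^\Gamma\mathbf 1\{\bar H\ge0\}]\le(1+L)T^{-c}$. By (10), these $O(L)$ contributions sum to $o(1)$. Thus (9) holds, and the proof of Theorem 2 gives the logarithmic constant.

Finally, $a_*>0$ by its definition. Using $\sqrt{1+x}-1\le x/2$ and the AM–GM inequality,

$$
2\Big(\frac{|\mathbf e|-1}{\ell_\Delta}\Big)^2\le\frac{\rho(1-\rho^2)\sin\alpha\cos\alpha}{2\Delta^2}\le\frac1{6\sqrt3\,\Delta^2}<\frac{0.1}{\Delta^2}.
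$$

When $\omega=0$, the choice $\rho=\sin\alpha=3/5$ gives $a_*\Delta^2/\sigma^2\ge2\big((\sqrt{1.576}-1)/1.35\big)^2>0.07$. ∎

### Proof of Theorem 4

All constants in this proof are universal. The algorithm does not use the horizon, so it suffices to take $T=\lfloor1/(32\Delta^2)\rfloor\ge1$. Set $y=1/2$ and $\bar\tau=\mathbb E\tau_2$. Let $F$ count the rounds with $\theta_1(t)\le y$. Each such round is low or plays arm 2, so $\mathbb EF\le\bar\tau+\mathbb ED(y)$.

The event $U_{1,n}(y)\ge0$ says that $S_{1,n}\le(n+1)/2$. It has probability at least $1/2$ for a fair coin. Changing the mean to $1/2+\Delta$ changes this probability by at most $\sqrt{2n\Delta^2}\le1/4$, by Pinsker's inequality.

When $U_{1,T_1(t)}(y)\ge0$, the index $\theta_1(t)$ is at most $y$ with conditional probability at least $1/2$. Every count $n<T-\tau_2$ of arm 1 occurs in some round. Hence $\mathbb EF\ge(T/4-\bar\tau)/2$.

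For arm 2, put $z_n=\max\{0,U_{2,n}(y),H_{2,n}(y)\}$ and $p_n=\Psi(U_{2,n}(y),H_{2,n}(y))$. Equation (5) and Fact 2 give $\Pr(z_n\ge1+x)\le2e^{-2x^2}$ for $x>0$. By (7), $1/p_n\le C(1+z_n)^2e^{z_n^2}$. Thus $\mathbb Ep_n^{-3/2}\le C$, uniformly in $n$, $N_2$ and $V_2$. Lemma 1(a) and Hölder's inequality give

$$
\mathbb ED(y)\le\sum_{n<T}\mathbb E\big[p_n^{-1}\mathbf 1\{\tau_2>n\}\big]\le CT^{2/3}\bar\tau^{1/3}.
$$

Together, these bounds yield $T/8\le\tfrac32\bar\tau+CT^{2/3}\bar\tau^{1/3}$. Hence $\bar\tau\ge cT$, and the regret is at least $c/\Delta$. For the worst case at horizon $T\ge2$, choose $\Delta=1/\sqrt{32T}$. ∎

### Lemmas used above

Lemmas 1–4 concern an arbitrary two-posterior policy unless Algorithm 1 is specified.

**Lemma 1 (Low rounds).** Fix an arm $j$ and a level $y$.

(a) Suppose $p_n>0$ are $\mathcal X$-measurable and $\Pr(\theta_j(t)>y\mid\mathcal F_{t-1})\ge p_n$ whenever $T_j(t)=n$. Then

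$$\mathbb E[D(y)\mid\mathcal X]\le\sum_{n<T}(1/p_n-1)\Pr(\tau_j>n\mid\mathcal X).$$

(b) If $y<\mu_j$, there is an event $E_j$, determined by the data of arm $j$, with $\Pr(E_j)\ge c$ and $\mathbb E[D(y)\mid\mathcal X]\le C_0$ on $E_j$.

(c) If $y<\mu_j$, then under Algorithm 1 the variable $D(y)$ is bounded in probability, uniformly in $T$ and the offline sample sizes.

**Lemma 2 (Pulls with a high index).** Let $y=\mu_i+g$ with $g>0$.

(a) $\mathbb EM_i(y)=O(L)$. Under Algorithm 1, this needs no assumption on $N_i$.

(b) Under Algorithm 1, if $x>0$ and $\Phi(u_i(x,g),h_i(x,g))>1$, then $\mathbb E(M_i(y)-xL)_+=O(1)$.

**Lemma 3 (Forced exploration).** Let $i\ne1$, $y=\mu_i+g>\mu_1$ and $x,\delta>0$. Suppose $\Pr(\theta_i(t)>y\mid\mathcal F_{t-1})\ge q_t$ whenever $n=T_i(t)$ satisfies

$$U_{i,n}(y)\le(u_i(x,g)+\delta)\sqrt L,\qquad H_{i,n}(y)\le(h_i(x,g)+\delta)\sqrt L. \tag{14}$$

If the $q_t$ are deterministic and $\sum_{t\le T}q_t/L\to\infty$, then $\Pr(\tau_i\le xL)\to0$. Under Algorithm 1, $N_1$ may be arbitrary.

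**Lemma 4 (Trapping the optimal arm).** Let arm $i$ be uniquely optimal, and let $y<\mu_j$ for some $j\ne i$. Let $E$ be an event determined by the data of arm $i$. Suppose that on $E$,

$$\Pr(\theta_i(t)>y\mid\mathcal F_{t-1})\le q_t\quad\text{whenever }k\le T_i(t)<k+w,$$

where the $q_t$ are deterministic. If $w\ge2(C_0+\sum_{t\le T}q_t)$ and $k+w\le T/2$, then $\mathrm{Reg}(T)\ge cT\Pr(E)$. Here $C_0$ comes from Lemma 1(b).

**Lemma 5 (Moments of the optimal arm).** Fix $y<\mu_1$ and put $\varphi(z)=(1+z)^2e^{z^2/(2\sigma^2)}\mathbf 1\{z\ge0\}$. Then $\Pr(U_{1,n}(y)\ge0)\le Ce^{-cn}$. Moreover, uniformly in $N_1$,

$$\sum_{n\ge0}\mathbb E\Big[\varphi(U_{1,n}(y))+\varphi(H_{1,n}(y))+e^{-U_{1,n}(y)^2/(2v)}\Big]\le C.$$

## Appendix B: Proofs of the Lemmas

**Proof of Lemma 1.** Condition on $\mathcal X$ and $\mathcal F_{t-1}$. Let $p$ be the probability that $\theta_j(t)>y$, and $q$ the probability that all other indices are at most $y$. The round is low with probability $(1-p)q$, and arm $j$ is played with probability at least $pq$. So the first probability is at most $1/p_{T_j(t)}-1$ times the second. Summing over rounds proves (a), because arm $j$ is played once at each count $n<\tau_j$.

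For (b) and (c), put $\varepsilon=\mu_j-y$ and

$$J=1+\sup_{n\ge0}(-W_n-n\varepsilon/2)+(-W'-N\varepsilon/2)_+ .$$

Apply Fact 4 to the independent online and offline walks. It shows that $J$ is bounded in probability and $\Pr(J=1)\ge c$, both uniformly in $N$.

The function $m\mapsto(J-m\varepsilon/2)/\sqrt{m+1}$ is decreasing. Since $y\le1$ and $\omega\ge0$, equation (5) gives

$$\max\{U_n,H_n\}\le\frac{J-n\varepsilon/2}{\sqrt{n+1}}.$$

On $E_j=\{J=1\}$, conditions (2) and (3) allow $p_n=\max\{1/B,\,1-C(n+1)^{-3/2}\}$. Then $\sum_n(1/p_n-1)<\infty$, which proves (b).

Under Algorithm 1, take $p_n=G\big((J-n\varepsilon/2)/\sqrt{n+1}\big)$. Here $G$ is positive everywhere and does not depend on $T$. By (7), the sum $\sum_n(1/p_n-1)$ is a finite nondecreasing function of $J$. Conditional Markov's inequality proves (c). ∎

**Proof of Lemma 2.** Fix $\delta\in(0,g)$. Call a count $n$ *bad* if $W_n>\delta n$ or $W_n+W'>\delta(n+N)$. By Fact 2, the expected number of bad counts is $O(1)$. For all other $n\ge xL$, equation (6) and monotonicity in $n$ give, uniformly,

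$$U_n\ge(u_i(x,g-\delta)-o(1))\sqrt L,\qquad H_n\ge(h_i(x,g-\delta)-o(1))\sqrt L.$$

For (a), choose $x$ so that both bounds exceed $B\sqrt L$, and use (2) and (3). Under Algorithm 1, the bound on $U_n$ alone suffices by (7). For (b), choose $\delta$ so that $\Phi(u_i(x,g-\delta),h_i(x,g-\delta))>1$, and use (7).

In each case, the index exceeds $y$ with conditional probability $O(1/T)$ at these counts. They therefore contribute $O(1)$ to $\mathbb EM_i(y)$. Counts below $xL$ contribute at most $xL+1$ pulls, and each bad count contributes at most one. ∎

**Proof of Lemma 3.** Let $E$ be the event that, for all $n\le xL$,

$$|W_n|\le\tfrac\delta2\sqrt{nL},\qquad |W_n+W'|\le\tfrac\delta2\sqrt{(n+N)L}.$$

Fact 2 and a union bound give $\Pr(E)\to1$. On $E$, equation (6) and monotonicity give (14) for all $n\le xL$, once $T$ is large.

Whenever $\theta_i(t)>y$, the arm that is played also has an index above $y$. Since $y$ exceeds every mean, Lemma 2(a) gives

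$$
\Pr(E,\ \tau_i\le xL)\sum_{t\le T}q_t\le\sum_{t\le T}\Pr(\theta_i(t)>y)\le\sum_j\mathbb EM_j(y)=O(L).
$$

Dividing by $\sum_tq_t$ proves the claim. ∎

**Proof of Lemma 4.** Condition on $\mathcal X$ in the event $E\cap E_j$. A pull of arm $i$ at a count in $[k,k+w)$ either has an index above $y$ or occurs in a low round. The expected number of such pulls is therefore at most $\sum_tq_t+C_0\le w/2$.

With conditional probability at least $1/2$, there are fewer than $w$ of them. In that case $\tau_i<k+w\le T/2$, so at least half the rounds are suboptimal. The events $E$ and $E_j$ are independent, and $\Pr(E_j)\ge c$. The bound follows. ∎

**Proof of Lemma 5.** Put $\varepsilon=\mu_1-y$. By (5) and Fact 2, for large $n$ we have $U_n\le-\varepsilon\sqrt n/4$ outside an event of probability $e^{-cn}$. This proves the first claim and bounds the sum of the third terms.

By (5), each of $U_n$ and $H_n$ is at most a variable of the form

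$$X_m=\frac{1-m\varepsilon-\Sigma_m}{\sqrt{m+1}},$$

with $m=n$ or $m=n+N_1$, respectively. Here $\Sigma_m$ is a sum of $m$ independent centered $\sigma^2$-sub-Gaussian variables. For $m\varepsilon\ge2$ and $z\ge0$, Fact 2 gives

$$\Pr(X_m\ge z)\le\exp\Big(-\frac{z^2}{2\sigma^2}\Big(1+\frac1m\Big)-\frac{m\varepsilon^2}{8\sigma^2}\Big).$$

Integrating this tail yields

$$
\mathbb E\varphi(X_m)\le Ce^{-m\varepsilon^2/(8\sigma^2)}\Big(1+\int_0^\infty(1+z)^3e^{-z^2/(2m\sigma^2)}dz\Big)\le Cm^2e^{-m\varepsilon^2/(8\sigma^2)}.
$$

For the finitely many smaller $m$, the expectation is bounded because $X_m$ has mean at most one and variance proxy $\sigma^2m/(m+1)<\sigma^2$. These bounds are summable in $m$ and do not depend on $N_1$. Since $\varphi$ is nondecreasing, the lemma follows. ∎

## Appendix C: Useful Facts

**Fact 1 (Gaussian tails).** For $z\ge0$, $c\,e^{-z^2/2}/(1+z)\le Q(z)\le e^{-z^2/2}$, with $c$ universal.

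**Fact 2 (Sub-Gaussian sums).** A sum of $m\ge1$ independent centered $\sigma^2$-sub-Gaussian variables is at least $s\ge0$ with probability at most $e^{-s^2/(2m\sigma^2)}$. The same holds for its negative.

**Fact 3 (Cramér's theorem).** Let $W_k$ be a centered sum of $k$ independent $\mathcal N(1/2,\sigma^2)$ variables, or of $k$ independent Bernoulli$(1/2)$ variables with $\sigma^2=1/4$. For fixed $s\in(0,1/2)$, $\Pr(W_k\le-sk)=e^{-k\,d(s)+o(k)}$, where $d(s)\sim s^2/(2\sigma^2)$ as $s\to0$.

**Fact 4 (Feller, 1971, Chapter XII).** A random walk started at zero, with i.i.d. increments of negative mean, has an almost surely finite supremum. This supremum equals zero with positive probability.
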